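\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\bs}{\hfill $\blacksquare$\medskip}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\En}{\mathbf{E}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Sharp Worst-Case Oversmoothing Threshold for Allen-Cahn Message Passing with Symmetric Random Features\\ on High-Degree Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Allen-Cahn message passing (ACMP) counters oversmoothing by combining attraction and repulsion between nodes with a double-well potential. We determine how strong the interaction may be if this mechanism is to work on every graph of large average degree. We consider fixed edge coefficients and i.i.d.\ input features whose law is symmetric and has no atom at zero. Let $\kappa$ be the signed strength of mean aggregation relative to the potential. If $-(1+\sqrt{10})/3<\kappa<1-\sqrt{2/5}$, then on every graph of sufficiently large average degree, with high probability, all but a small degree-weighted fraction of the nodes carry the sign of their input at all large depths. The normalized Dirichlet energy then stays close to $2|\kappa|(1-\kappa)$, whatever the size of the graph. The guarantee extends to mixed attractive and repulsive edges and survives the corruption of a small fraction of the inputs. Neither endpoint can be improved. Just above the interval, we construct graphs on which the features reach exact consensus. Just below it, they converge to a pattern that depends on the input through at most one sign. These failures have probability close to one on weighted graphs, and probability bounded away from zero on nearly regular simple graphs with GCN coefficients. Both constants come from an equal-area rule, and linear stability analysis detects neither.
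\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) compute node representations by repeatedly aggregating the features of neighbors. When the number of layers grows, the representations tend to become equal and their Dirichlet energy tends to zero, which is known as oversmoothing \citep{oono,cai}. \citet{acmp} proposed \emph{Allen-Cahn message passing} (ACMP) as a remedy. They view nodes as particles which attract or repel their neighbors while moving in a double-well potential, so that each feature channel can settle into two clusters.

Their lower bound on the Dirichlet energy is stated for a special configuration. The nodes form two groups, every pair inside a group attracts, no pair across the groups attracts, and the two group centers start far apart. Their synthetic experiment, in contrast, starts from noisy Gaussian features on a random graph. This suggests a question about the potential itself. \emph{Up to what interaction strength does the double well protect a random input at all depths, when nothing is assumed about the structure of the graph?}

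We answer this question for fixed edge coefficients, i.i.d.\ symmetric inputs with no atom at zero, and graphs of large average degree. The answer is a single number,
\[
r_*=\sqrt{5/2}-1=0.581\ldots,
\]
which bounds the \emph{gain} of the system, a normalized spectral radius of the interaction. For mean aggregation with coupling $\kappa$, the gain is below $r_*$ exactly when
\begin{equation}\label{eq:window}
\kappa_-<\kappa<\kappa_+,\qquad \kappa_-=-\frac{1+\sqrt{10}}{3}=-1.387\ldots,\qquad \kappa_+=1-\sqrt{\frac25}=0.367\ldots.
\end{equation}

We prove three things. 1) Below the threshold, a typical sign pattern is stable in mean square, up to an error that vanishes as the degree grows, with constants that depend on neither the number of nodes nor the depth (Proposition~\ref{prop:stable}). The signs of the edges are arbitrary. 2) Consequently ACMP keeps almost all signs of a random input, and its Dirichlet energy stays near an explicit value (Theorem~\ref{thm:keep}). 3) The threshold is optimal, for attraction and for repulsion (Theorem~\ref{thm:lose}). Just beyond it, there are graphs on which a negligible set of nodes starts a front that erases the input of all other nodes.

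Table~\ref{tab} compares (\ref{eq:window}) with the two classical criteria. The pinning argument is valid on every graph but stops too early. Linearization predicts a much larger range, and our examples show that this prediction fails on high-degree graphs.

\begin{table}[h]
\centering
\caption{Ranges of the coupling $\kappa$ for mean aggregation.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Criterion & Range & Meaning\\
\midrule
Invariant boxes (Section~\ref{sec:classical}) & $[-1/2,\ 1/4]$ & every sign pattern is pinned\\
Theorems~\ref{thm:keep} and~\ref{thm:lose} & $(\kappa_-,\ \kappa_+)$ & random inputs survive on all high-degree graphs; sharp\\
Linearization (Section~\ref{sec:classical}) & $(-\infty,\ 2/3)$ & balanced patterns are linearly stable\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}

\paragraph{Allen-Cahn message passing}
When the edge coefficients do not depend on the features, the channels of ACMP evolve independently. We therefore consider one channel. After dividing by the weight $\delta>0$ of the potential and rescaling time, the equation of \citet{acmp} on the node set $\mathcal V=\{1,\dots,N\}$ is
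\begin{equation}\label{eq:acmp}
\dot x_i=\sum_j w_{ij}(x_j-x_i)+x_i(1-x_i^2).
\end{equation}
On an edge, $w_{ij}$ is $\alpha/\delta$ times the difference between the aggregation coefficient and the repulsion bias $\beta_{ij}$. Elsewhere, including the diagonal, $w_{ij}=0$. Time plays the role of depth.

We assume throughout that $W=(w_{ij})$ is \emph{reversible}: $\pi_iw_{ij}=\pi_jw_{ji}$ for a positive probability vector $\pi$. For symmetric coefficients $\pi$ is uniform. The \emph{mass} of a set of nodes is its $\pi$-measure. We write $\langle u,v\rangle=\sum_i\pi_iu_iv_i$ and $\|u\|^2=\langle u,u\rangle$. The normalized Dirichlet energy is
\[
\En(x)=\sum_{i,j}\pi_i|w_{ij}|(x_i-x_j)^2 .
\]

\paragraph{Gain and spread}
Put $s_i^2=1-\sum_jw_{ij}$. Then (\ref{eq:acmp}) reads
\begin{equation}\label{eq:field}
\dot x_i=s_i^2x_i-x_i^3+(Wx)_i .
\end{equation}
We call $(Wx)_i$ the \emph{field} at node $i$. For $\Lambda\ge1$, the system is \emph{$\Lambda$-bounded} if $\sum_j|w_{ij}|\le\Lambda$ and $s_i^2\ge1/\Lambda$ for all $i$. In that case we take $s_i>0$, and a node in zero field has wells at $\pm s_i$. With $S=\operatorname{diag}(s_i)$ and $|W|=(|w_{ij}|)$, define
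\[
\varrho=\text{spectral radius of }S^{-1}|W|S^{-1},\qquad \omega=\Big(\sum_{i,j}\pi_iw_{ij}^2\Big)^{1/2}.
\]
We call $\varrho$ the \emph{gain}. The number $\omega$ is small when a typical node spreads its interaction over many neighbors. It is our measure of large degree for weighted graphs.

\paragraph{Two aggregators}
Let $(a_{ij})$ be the nonnegative adjacency matrix of an undirected graph without loops or isolated nodes, and let $d_i=\sum_ja_{ij}$. \emph{Mean aggregation} with coupling $\kappa<1$ is $w_{ij}=\kappa a_{ij}/d_i$. Here $\pi_i\propto d_i$, $s_i^2=1-\kappa$ and $\varrho=|\kappa|/(1-\kappa)$. On a simple graph of average degree $\bar d$ we have $\omega^2=\kappa^2/\bar d$, and $\En(x)$ is $|\kappa|$ times the average of $(x_i-x_j)^2$ over the edges.

\emph{GCN aggregation} \citep{kipf} is $w_{ij}=\kappa a_{ij}/(\hat d_i\hat d_j)^{1/2}$ with $\hat d_i=d_i+1$. For $\kappa>0$ this is the model ACMP-GCN of \citet{acmp} with $\beta=0$ and $\alpha/\delta=\kappa$. Negative $\kappa$ arises when $\beta_{ij}$ is twice the GCN coefficient. On a $d$-regular simple graph, ACMP-GCN with a scalar bias $\beta$ is mean aggregation with $\kappa=(\alpha/\delta)\,d\,\big(\frac1{d+1}-\beta\big)$.

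\section{Motivations}

In this section we use mean aggregation and write $s^2=1-\kappa$ and $r=|\kappa|/s^2$.

\subsection{Pinning and linear stability}\label{sec:classical}
Fix signs $\sigma_i\in\{\pm1\}$ and let $m=s\sqrt{1+r}$. Consider the box $\{x: m/2\le\sigma_ix_i\le m\text{ for all }i\}$. Inside it the field is at most $|\kappa|m$ in absolute value. So the box is invariant if $s^2m/2-m^3/8\ge|\kappa|m$, which means $r\le1/3$, or $-1/2\le\kappa\le1/4$. This is the pinning argument of \citet{keener}. It protects a node even if all its neighbors oppose it.

With random signs and large degrees, the field at a typical node nearly cancels. If it cancels everywhere, then $s\sigma$ is an equilibrium with Jacobian $W-2s^2I$, which is stable for all $\kappa<2/3$. However, a graph that is large relative to its degrees contains regions where the signs do not cancel. Linearization does not tell us whether these regions grow.

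\subsection{A Ginzburg-Landau energy with hysteresis}\label{sec:heuristic}
The following heuristic gives the correct threshold. Take $\kappa>0$ and rescale so that $s=1$. The pseudo-Ginzburg-Landau energy of \citet{acmp} is lower at consensus than at a balanced pattern, by $(r^2+2r)/4$ per node. This comparison favors oversmoothing at every positive coupling.

It overlooks dissipation. A node in the lower well leaves it only when the field exceeds $2/(3\sqrt3)$. The node then moves from $-1/\sqrt3$ to $2/\sqrt3$, and dissipates the energy $3/4$ even if the field grows arbitrarily slowly. To reach consensus, half of the nodes must make this jump. An ordered region should therefore be able to grow precisely when
\begin{equation}\label{eq:maxwell}
\frac{r^2+2r}{4}>\frac12\cdot\frac34,\qquad\text{that is,}\qquad r>r_* .
\end{equation}

To prove stability for $r<r_*$, we add the dissipated energy to the potential of each node that starts in the lower well. A constrained minimizer of the modified energy turns out to be a barrier for the true dynamics. The nodes that jump may depend on the random signs in an arbitrary way, and a Rademacher contraction inequality controls all these possibilities at once. For $r>r_*$ we need graphs on which the field can rise slowly from node to node. We describe them next.

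\section{Ring Graphs}\label{sec:rings}

A \emph{ring} of length $n$ and range $L$ has cells $(k,\nu)$, where $k\in\mathbb Z/n\mathbb Z$ and $\nu\in\{+,-\}$. Write $|k|$ for the distance from $k$ to $0$. The cell $(k,\nu)$ contains $n_k$ nodes. Every node of $(k,+)$ is joined to every node of $(l,-)$ when $|k-l|\le L$. The graph is connected and bipartite, and we denote the side of node $i$ by $\chi_i\in\{\pm1\}$. We use three versions, always with $L$ fixed and $n$ large.

\paragraph{Regular ring} Take $n_k=n$. This is a simple regular graph.

\paragraph{Tapered ring} Take $n_k=n_0+|k|$ with a large constant $n_0$. The graph is simple, and adjacent nodes have nearly equal degrees. The average degree grows with $n$, while the neck around $k=0$ has bounded size. All inputs in the neck are thus aligned with a probability that does not depend on $n$.

\paragraph{Ring with a hub} Add to the regular ring one node $o$ on the side $+$. Join it by heavy edges to the nodes of the cells $(k,-)$ with $|k|\le2L$. The hub aligns these cells whichever sign its own input has, so no rare event is needed.

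\section{Dirichlet Energy}\label{sec:energy}

We now state the results. The proofs are in the appendix. The first one is a stability estimate in which the supremum over time is taken separately at each node.

\begin{prop}\label{prop:stable}
Let $r<r_*$ and $\Lambda\ge1$, and put $M=\sqrt{2+2\Lambda}$. There is $C=C(r,\Lambda)$ with the following property. Consider a $\Lambda$-bounded system with $\varrho\le r$, independent uniform signs $\sigma_i$, and $p_i=s_i\sigma_i$. There is a random variable $R=R(\sigma)\ge0$ with $\Ex R\le C\omega$ such that every solution of (\ref{eq:acmp}) with $\|x(0)\|_\infty\le M$ satisfies
\[
\sum_i\pi_i\sup_{t\ge0}|x_i(t)-p_i|^2\le C\|x(0)-p\|^2+R .
\]
\end{prop}

From now on, $\mu$ is a symmetric probability law on $\mathbb R$ with $\mu(\{0\})=0$, and $\xi_1,\dots,\xi_N$ are independent with law $\mu$. No moment condition is required.

\begin{thm}[Below the threshold]\label{thm:keep}
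Let $r<r_*$, $\Lambda\ge1$ and $\varepsilon>0$. There are $T,\eta>0$, depending only on $r,\Lambda,\varepsilon$ and $\mu$, such that the following holds for every $\Lambda$-bounded system with $\varrho\le r$ and $\omega\le\eta$. With probability at least $1-\varepsilon$, every solution of (\ref{eq:acmp}) whose initial value agrees with $\xi$ outside a set of mass at most $\eta$ satisfies
\begin{equation}\label{eq:keep}
\sum_i\pi_i\sup_{t\ge T}\big|x_i(t)-s_i\sgn\xi_i\big|^2\le\varepsilon,
\qquad
\sup_{t\ge T}\Big|\En(x(t))-2\sum_{i,j}\pi_i|w_{ij}|s_i^2\Big|\le\varepsilon .
\end{equation}
\end{thm}

The exceptional inputs may be chosen after seeing the graph and $\xi$, and they may be arbitrarily large.

\begin{cor}\label{cor}
Fix $\varepsilon>0$. The conclusion of Theorem~\ref{thm:keep} holds in the following two cases, with constants depending only on $\kappa,\varepsilon$ and $\mu$.
\begin{enumerate}
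\item[(i)] Mean aggregation with $\kappa_-<\kappa<\kappa_+$, on any simple graph of sufficiently large average degree. The Dirichlet energy stays within $\varepsilon$ of $2|\kappa|(1-\kappa)$.
\item[(ii)] Symmetric coefficients of arbitrary signs with $\max_i\sum_j|w_{ij}|\le\kappa<\kappa_+$ and sufficiently small $\omega$.
\end{enumerate}
\end{cor}

Indeed, both systems are $2$-bounded and have $\varrho\le|\kappa|/(1-\kappa)<r_*$. By Markov's inequality, the first bound in (\ref{eq:keep}) gives bi-cluster flocking in the sense of \citet{acmp} after the removal of one set of small mass, which does not change with time.

The next theorem shows that this is as far as one can go.

\begin{thm}[Above the threshold]\label{thm:lose}
Let $\kappa_+<\kappa<2/3$ or $\kappa<\kappa_-$, and let $0<\varepsilon<1$. The parameters in Section~\ref{sec:rings} can be chosen so that the following statements hold for all large $n$. In each of them the system is $\Lambda$-bounded with $\Lambda=\Lambda(\kappa)$, and $\omega\to0$ as $n\to\infty$. The vector $x^*$ is an equilibrium that does not depend on the input. It equals $\mathbf 1$ if $\kappa>0$ and has the signs $\chi_i$ if $\kappa<0$. All convergence is exponential.
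\begin{enumerate}
\item[(a)] On the ring with a hub, with mean aggregation and $x(0)=\xi$, we have $x(t)\to\sgn(\xi_o)\,x^*$ with probability at least $1-\varepsilon$.
\item[(b)] On the tapered ring with GCN aggregation, the gain is within $\varepsilon$ of $|\kappa|/(1-\kappa)$. For $x(0)=\xi$ we have $x(t)\to x^*$ with probability at least $c$, where $c>0$ does not depend on $n$. If a suitable set of inputs, of size independent of $n$, is overwritten by fixed values, the probability is at least $1-\varepsilon$.
\item[(c)] On the regular ring with mean aggregation, if a suitable fraction $O(1/n)$ of the inputs $\xi_i$ is overwritten by fixed values, then $x(t)\to x^*$ with probability at least $1-\varepsilon$.
\end{enumerate}
\end{thm}

For $\kappa>0$ the Dirichlet energy in these examples decays exponentially to zero, whereas (\ref{eq:keep}) would keep it near $2\kappa(1-\kappa)$. Letting $\kappa$ decrease to $\kappa_+$, we see that Theorem~\ref{thm:keep} is false for every $r>r_*$. By (b), this remains so for ACMP-GCN on simple graphs with no corrupted input. By (c), neither endpoint in Corollary~\ref{cor}(i) can be moved, even for ACMP-GCN with a scalar bias on regular graphs.

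\begin{rmk}
For $\kappa<\kappa_-$, the limit in (a) is $\pm\sqrt{1-2\kappa}\,\chi$. Its Dirichlet energy $4|\kappa|(1-2\kappa)$ is larger than that of a retained random pattern, although only one bit of the input survives. A positive lower bound on the Dirichlet energy therefore does not show that repulsive ACMP has kept its input.
\end{rmk}

\begin{rmk}
By a coupling and Markov's inequality, Theorem~\ref{thm:keep} applies with probability $1-2\varepsilon$ to independent inputs whose laws are within total variation distance $\varepsilon\eta$ of $\mu$. This includes Gaussian features with a sufficiently weak class-dependent mean, for any assignment of the classes. Strongly biased inputs are not covered.
\end{rmk}

\section{Related work}

\paragraph{Oversmoothing and neural differential equations}
Exponential oversmoothing is known, under conditions on the weights, for graph convolutions \citep{oono,cai} and for attention \citep{wu}. Continuous models designed for large depth include graph diffusion \citep{grand}, coupled oscillators \citep{graphcon} and reaction-diffusion networks \citep{acmp,gread}. \citet{zhu} study depth through the stability of graph modes around synchrony. Our question concerns states far from consensus and perturbations that are small only in mean square.

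\paragraph{Bistable units on graphs}
The persistence of patterns at weak coupling goes back to \citet{keener} for chains and to \citet{mackay} for general networks. \citet{vangennip} prove pinning for the graph Allen-Cahn equation when the potential is strong enough. \citet{kouvaris} study traveling and pinned fronts on trees and random networks, and \citet{bates} study them for a convolution model. These works do not use cancellation in a random input. To our knowledge, the threshold for random inputs over all high-degree graphs had not been determined.

\paragraph{Threshold saturation and contagion}
The closest precedent for our examples is spatial coupling in coding theory. There, a seed drives a wave along a chain of mean-field systems up to a threshold given by an area rule \citep{kru,hassani,yedla}. Our rings use this idea, and the core of Lemma~\ref{lem:front} is a version of the scalar saturation theorem of \citet{yedla} and \citet{kruwave}. We include a proof adapted to our discontinuous response function. \citet{morris} used a potential argument to bound the contagion threshold on all undirected graphs, in the same spirit as our upper barrier. \citet{barmpalias} found thresholds at which rare regions overrun a random configuration in the Schelling model on a cycle. Lifting a signed system to a cooperative one is also a known device \citep{hendrickx}. The new parts here are the stability estimate for all signed graphs, the reduction of ACMP on rings to a scalar recursion, and the fact that the two meet at $r_*$.

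\section{Conclusion}
For fixed coefficients and symmetric random inputs, the double-well potential protects the input on all high-degree graphs when the gain is below $\sqrt{5/2}-1$, and no larger constant has this property. This is a worst-case threshold, and particular graphs may tolerate stronger coupling. We have not optimized the required degree, and the probability $c$ that we obtain in Theorem~\ref{thm:lose}(b) is very small. We leave open the critical gain itself, strongly biased inputs, and coefficients that depend on the features, as in attention.

\newpage
\appendix

The appendix has three parts.
\begin{itemize}
\item Appendix~\ref{app:scalar} lists standard tools and proves the scalar inequality that determines $r_*$.
\item Appendix~\ref{app:below} proves Proposition~\ref{prop:stable} and Theorem~\ref{thm:keep}.
\item Appendix~\ref{app:above} proves Theorem~\ref{thm:lose}.
\end{itemize}

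\section{Tools and the single-node response}\label{app:scalar}

\subsection{Standard tools}

\paragraph{Comparison \citep[Chapter 3]{smith}} Let $\Phi(t,X)$ be continuous and locally Lipschitz in $X$. Suppose that it is \emph{cooperative}, meaning that each $\Phi_v$ is nondecreasing in $X_{v'}$ for $v'\ne v$. Then the flow of $\dot X=\Phi(t,X)$ preserves the componentwise order. If a vector $Y$ satisfies $\Phi(t,Y)\le0$ for $t\ge t_0$ and $X(t_0)\le Y$, then $X(t)\le Y$ for $t\ge t_0$. The same holds with the inequalities reversed.

\paragraph{Contraction (\citealp{lt}; in this form, \citealp[Lemma 26.9]{ssbd})} If $\mathcal T\subset\mathbb R^N$ is bounded, the functions $\phi_i$ are $\ell$-Lipschitz, and the $\sigma_i$ are independent uniform signs, then
\[
\Ex\sup_{t\in\mathcal T}\sum_i\sigma_i\phi_i(t_i)\le\ell\,\Ex\sup_{t\in\mathcal T}\sum_i\sigma_it_i .
\]

\paragraph{The DKW inequality \citep{massart}} The empirical distribution function of $n$ i.i.d.\ real variables is at uniform distance more than $\lambda$ from their distribution function with probability at most $2e^{-2n\lambda^2}$.

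\paragraph{Cubic damping} If $m\ge0$ is locally Lipschitz and $\dot m\le\lambda m-m^3$ almost everywhere, with $\lambda>0$, then for any value of $m(0)$,
\begin{equation}\label{eq:damp}
m(t)^2\le\frac{\lambda}{1-e^{-2\lambda t}}\le\lambda+\frac1{2t}.
\end{equation}
This follows by comparison with the explicit solution of $\dot m=\lambda m-m^3$.

\subsection{The single-node response}

Let $f(y)=y^3-y$ and $h_{\rm c}=2/(3\sqrt3)=0.384\ldots$, so that $f(-1/\sqrt3)=f(2/\sqrt3)=h_{\rm c}$. For $h>-h_{\rm c}$, let $y_+(h)$ and $y_-(h)$ be the largest and the smallest real root of $f(y)=h$. Both are increasing in $h$. The function $y_+$ is continuous and exceeds $1/\sqrt3$, and $y_-=y_+$ for $h>h_{\rm c}$. Put
\[
g(h)=\frac{y_+(h)+y_-(h)}2,\qquad G(h)=\int_0^hg .
\]
Thus $g(h)$ is the mean response to the field $h$ of a population split equally between the wells.

For $-h_{\rm c}<h\le h_{\rm c}$, the middle root $y_0$ satisfies $y_0^2\le1/3$, $h=-y_0(1-y_0^2)$, $g=-y_0/2$ and $(y_+-y_-)^2=4-3y_0^2$. Hence
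\begin{equation}\label{eq:small}
|g(h)|\le\tfrac34|h|\quad\text{and}\quad G(h)\le\tfrac38h^2\qquad(-h_{\rm c}<h\le h_{\rm c}),
\end{equation}
and $0\le y_+-y_-\le2$ for all $h>-h_{\rm c}$.

Let $\hat f$ equal $h_{\rm c}$ on $[-1/\sqrt3,2/\sqrt3]$ and $f$ elsewhere. It is continuous and nondecreasing. For $u\ge0$ define the convex $C^1$ functions
\[
V_+(u)=\int_1^{1+u}f,\qquad V_-(u)=\int_{-1}^{-1+u}\hat f .
\]
They are the costs of pushing a node upward by $u$ from either well, dissipation included. They are positive for $u>0$ and satisfy $V_\pm(u)\sim u^2$ as $u\to0$. So on each bounded interval they lie between two positive multiples of $u^2$.

For $h\ge0$ let $V_\pm^*(h)=\max_{u\ge0}\,(hu-V_\pm(u))$. The maximum is attained at $u=y_\pm(h)\mp1$, and therefore $V_\pm^*(h)=\int_0^h(y_\pm\mp1)$. It follows that
\begin{equation}\label{eq:split}
V_\pm^*=G\pm D,\qquad D(h)=\int_0^h\Big(\frac{y_+-y_-}2-1\Big),
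\end{equation}
where $D$ is $1$-Lipschitz and $D(0)=0$.

\begin{lem}\label{lem:scalar}
If $h>h_{\rm c}$ and $q=y_+(h)^2-1$, then
\begin{equation}\label{eq:G}
h^2=q^2(q+1),\qquad G(h)=\tfrac34q^2+q-\tfrac38 .
\end{equation}
Moreover, $G(h)\le h^2/(2r_*)$ for all $h\ge0$.
\end{lem}

\noindent\textbf{Proof.} With $a=1/\sqrt3$,
\[
\int_{-a}^{2a}(\hat f-f)=\int_{-a}^{2a}(y+a)^2(2a-y)\,dy=\frac{(3a)^4}{12}=\frac34 .
\]
Let $h>h_{\rm c}$ and $y=y_\pm(h)$, so that $h=yq$. Then $V_+(y-1)=q^2/4$ and $V_-(y+1)=q^2/4+3/4$. Hence
\[
G(h)=\tfrac12\big(V_+^*(h)+V_-^*(h)\big)=hy-\tfrac14q^2-\tfrac38 .
\]
Since $hy=q(q+1)$, this gives (\ref{eq:G}). Using $r_*^2+2r_*=3/2$, we obtain
\[
h^2-2r_*G(h)=q^3+\big(1-\tfrac32r_*\big)q^2-2r_*q+\tfrac34r_*=(q-r_*)^2\big(q+1+\tfrac12r_*\big)\ge0 .
\]
For $0\le h\le h_{\rm c}$ the inequality follows from (\ref{eq:small}). \bs

\section{Proofs below the threshold}\label{app:below}

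We may increase $r$, so assume $1/2\le r<r_*$. In this section $C$ denotes constants that depend only on $r$ and $\Lambda$. Note that $1/\Lambda\le s_i^2\le1+\Lambda=M^2/2$.

\subsection{The double cover}

Let $\widetilde{\mathcal V}=\mathcal V\times\{\pm1\}$. For $v=(i,\nu)$ set
\[
\pi_v=\pi_i/2,\qquad s_v=s_i,\qquad\sigma_v=\nu\sigma_i,\qquad p_v=s_v\sigma_v .
\]
We use the notation $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $S$ on $\widetilde{\mathcal V}$ as well. Define
\[
K_{(i,\nu),(j,\nu')}=\max\{\nu\nu'w_{ij},0\}.
\]
The matrix $K$ is entrywise nonnegative and self-adjoint. Its diagonal is zero, its row sums are at most $\Lambda$, and $\sum_{v,v'}\pi_vK_{vv'}^2=\omega^2$. It acts as $|W|$ on functions that are even in $\nu$, and as $W$ on functions that are odd in $\nu$. The norm of $S^{-1}WS^{-1}$ is at most that of $S^{-1}|W|S^{-1}$, so
\begin{equation}\label{eq:norm}
\|S^{-1}KS^{-1}\|\le r .
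\end{equation}
If $x$ solves (\ref{eq:field}), then $X_{(i,\nu)}=\nu x_i$ solves the cooperative system
\begin{equation}\label{eq:cover}
\dot X_v=-f_v(X_v)+(KX)_v,\qquad f_v(y)=y^3-s_v^2y .
\end{equation}
For a nonnegative vector $u$ on $\widetilde{\mathcal V}$ put
\[
\mathcal A(u)=\sum_v\pi_vV_v(u_v),\qquad V_v(t)=s_v^4\,V_{\sigma_v}(t/s_v).
\]
For $0\le u\le2M$ we have $\|u\|^2/C\le\mathcal A(u)\le C\|u\|^2$.

\begin{lem}\label{lem:coercive}
There is $R_1=R_1(\sigma)\ge0$ with $\Ex R_1\le C\omega$ such that, simultaneously for all $u\in[0,2M]^{\widetilde{\mathcal V}}$,
\[
\tfrac12\langle u,Ku\rangle\le\lambda\big(\mathcal A(u)+R_1\big),\qquad\text{where }\lambda=\frac{r_*}{2r_*-r}<1 .
\]
\end{lem}

\noindent\textbf{Proof.} Let $B=4M\Lambda^2$ and $D_v(h)=s_v^4D(h/s_v^3)$, extended by zero to $h<0$. Each $D_v$ is $M$-Lipschitz. Define
\[
R_1=\sup_{u'\in[0,B]^{\widetilde{\mathcal V}}}\ \sum_v\pi_v\sigma_vD_v\big((Ku')_v\big).
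\]
Taking $u'=0$ shows that $R_1\ge0$.

Split the sum according to the two values of $\nu$, and bound $R_1$ by the sum of the two suprema. Let $\zeta^\nu$ be the vector equal to $\sigma_i$ at $(i,\nu)$ and to zero at $(i,-\nu)$. For fixed $\nu$ and $v=(i,\nu)$, apply the contraction inequality with $t_i=\pi_v(Ku')_v$ and $\phi_i(t)=\nu\pi_vD_v(t/\pi_v)$. This gives
\[
\Ex R_1\le M\sum_\nu\Ex\sup_{u'}\langle\zeta^\nu,Ku'\rangle\le MB\sum_\nu\Ex\|K\zeta^\nu\|\le2MB\omega .
\]
The last step uses $\Ex\|K\zeta^\nu\|^2\le\sum_{v,v'}\pi_vK_{vv'}^2$, which holds by independence.

For $t,h\ge0$, the definition of $V_\pm^*$, (\ref{eq:split}) and Lemma~\ref{lem:scalar} give
\[
th\le V_v(t)+s_v^4V^*_{\sigma_v}(h/s_v^3)\le V_v(t)+\frac{h^2}{2r_*s_v^2}+\sigma_vD_v(h).
\]
Take $t=u_v$ and $h=(Ku')_v$, and sum with the weights $\pi_v$. For all $u'\in[0,B]^{\widetilde{\mathcal V}}$ we get
\begin{equation}\label{eq:young}
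\langle u,Ku'\rangle\le\mathcal A(u)+R_1+\frac1{2r_*}\|S^{-1}Ku'\|^2 .
\end{equation}

Put $F=\|S^{-1}Ku\|^2$. We use (\ref{eq:young}) twice. First take $u'=r^{-1}S^{-2}Ku$, whose entries lie in $[0,B]$. Then $\langle u,Ku'\rangle=F/r$, and $\|S^{-1}Ku'\|^2\le F$ by (\ref{eq:norm}). Hence
\[
\frac F{2r_*}\le\frac r{2r_*-r}\big(\mathcal A(u)+R_1\big).
\]
Now take $u'=u$ and insert this bound. The result is $\langle u,Ku\rangle\le\frac{2r_*}{2r_*-r}(\mathcal A(u)+R_1)$. \bs

\subsection{The barrier}

\noindent\textbf{Proof of Proposition~\ref{prop:stable}.}

(a) (Construction) Call $v$ \emph{exceptional} if $\sigma_v=-1$ and $X_v(0)>-s_v/\sqrt3$. Put $\ell_v=M-p_v$ for exceptional $v$, and $\ell_v=\max\{X_v(0)-p_v,0\}$ for all other $v$. Then
\[
X(0)\le p+\ell\le M,\qquad 0\le\ell_v\le C|X_v(0)-p_v| .
\]
In particular $\|\ell\|\le C\|x(0)-p\|$. Minimize
\[
J(u)=\mathcal A(u)-\tfrac12\langle u,Ku\rangle-\langle u,Kp\rangle
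\]
over the box $\ell\le u\le M-p$, which lies in $[0,2M]^{\widetilde{\mathcal V}}$. The set of minimizers is compact. Choose a minimizer $u$ for which $\sum_vu_v$ is largest, and put $Y=p+u$. Note that
\[
\frac{\partial J}{\partial u_v}=\pi_v\big(V_v'(u_v)-(KY)_v\big).
\]

(b) (No node lies in the flat part of $\hat f$) Suppose that $\sigma_v=-1$ and $-s_v/\sqrt3<Y_v<2s_v/\sqrt3$. Then $Y_v<M$. So $v$ is not exceptional, and $p_v+\ell_v\le-s_v/\sqrt3<Y_v$. Thus $u_v$ is interior to its interval. Near $u_v$ the function $V_v$ is affine, and $K_{vv}=0$. Hence $J$ is locally affine in this coordinate, and by minimality it is locally constant. A small increase of $u_v$ gives another minimizer, contrary to the choice of $u$. It follows that $V_v'(u_v)=f_v(Y_v)$ for every $v$.

(c) ($Y$ is a barrier) If $Y_v<M$, minimality and (b) give $f_v(Y_v)\ge(KY)_v$. If $Y_v=M$, then $f_v(Y_v)\ge(1+\Lambda)M\ge(KY)_v$. Comparison for (\ref{eq:cover}) yields $X(t)\le Y$ for all $t\ge0$. This says that $\nu(x_i(t)-p_i)\le u_{(i,\nu)}$ for both values of $\nu$. Therefore
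\[
\sum_i\pi_i\sup_{t\ge0}|x_i(t)-p_i|^2\le2\|u\|^2 .
\]

(d) (Size of the barrier) Since $p$ is odd on the cover, $\|Kp\|=\|Wp\|$. By Lemma~\ref{lem:coercive} and $\langle\ell,K\ell\rangle\ge0$,
\[
(1-\lambda)\mathcal A(u)-R_1-2M\|Wp\|\le J(u)\le J(\ell)\le\mathcal A(\ell)+2M\|Wp\| .
\]
Thus $2\|u\|^2\le C\|x(0)-p\|^2+R$ with $R=C(R_1+\|Wp\|)$. This variable depends only on $\sigma$. Finally, $\Ex\|Wp\|^2=\sum_{i,j}\pi_iw_{ij}^2s_j^2\le M^2\omega^2$, so $\Ex R\le C\omega$. \bs

\subsection{The initial layers}

\noindent\textbf{Proof of Theorem~\ref{thm:keep}.} Put $\sigma_i=\sgn\xi_i$ and $p_i=s_i\sigma_i$. Let $\lambda_0=1+2\Lambda$ and $b(t)=(\lambda_0+\frac1{2t})^{1/2}$. The function $b$ is integrable at $0$. Applying (\ref{eq:damp}) to $\|x(t)\|_\infty$ gives $\|x(t)\|_\infty\le b(t)$ for every initial value. In particular $\|x(t)\|_\infty\le M$ for $t\ge1$.

Let $z$ and $z'$ solve the uncoupled equations $\dot z_i=s_i^2z_i-z_i^3$ with $z(0)=\xi$ and $z'(0)=x(0)$. Their entries are also bounded by $b(t)$, so $\|z(t)-z'(t)\|\le2b(t)\sqrt\eta$. The variables $z_j(t)$ are independent and symmetric. Hence $\Ex\|Wz(t)\|\le\omega b(t)$.

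The operator $W$ is self-adjoint with norm at most $\Lambda$, and $y\mapsto y^3$ is increasing. Therefore
\[
\frac12\frac d{dt}\|x-z'\|^2\le\lambda_0\|x-z'\|^2+\|x-z'\|\,\|Wz'\| .
\]
By Gronwall's lemma, $\|x(T)-p\|\le Z$, where
\[
Z=\|z(T)-p\|+2b(T)\sqrt\eta+e^{\lambda_0T}\int_0^T\Big(\|Wz(t)\|+2\Lambda b(t)\sqrt\eta\Big)\,dt .
\]
The variable $Z$ depends on $\xi$, but not on the corrupted inputs.

The function $z_i$ keeps its sign and satisfies $z_i(t)^{-2}=s_i^{-2}+(\xi_i^{-2}-s_i^{-2})e^{-2s_i^2t}$. Since $\xi_i\neq0$ almost surely, bounded convergence gives $\Ex\|z(T)-p\|\le\epsilon(T)$. Here $\epsilon(T)$ depends only on $T,\mu,\Lambda$ and tends to zero as $T\to\infty$. Thus
\[
\Ex Z\le\epsilon(T)+C_T(\omega+\sqrt\eta),
\]
with $C_T$ depending only on $T$ and $\Lambda$. For $T\ge1$, Proposition~\ref{prop:stable} applied from time $T$ shows that
\[
\sum_i\pi_i\sup_{t\ge T}|x_i(t)-p_i|^2\le CZ^2+R .
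\]

For the energy, reversibility gives
\[
\En(p)=2\sum_{i,j}\pi_i|w_{ij}|s_i^2-2\langle p,|W|p\rangle,\qquad \Ex\big|\langle p,|W|p\rangle\big|\le M^2\omega .
\]
Moreover, $\En$ is a nonnegative quadratic form bounded by $4\Lambda\|\cdot\|^2$. So $|\En(x(t))-\En(p)|\le8\Lambda M\|x(t)-p\|$ for $t\ge1$.

Choose $T$ large and then $\eta$ small, and recall that $\omega\le\eta$. By Markov's inequality, $Z$, $R$ and $|\langle p,|W|p\rangle|$ are then as small as we wish with probability at least $1-\varepsilon$. Both bounds in (\ref{eq:keep}) follow. \bs

\section{Proofs above the threshold}\label{app:above}

\subsection{Reduction to cell averages}

Put $s^2=1-\kappa$ and $r=|\kappa|/s^2$. The assumptions on $\kappa$ give $r_*<r<2$. Let $\tau_i=1$ if $\kappa>0$, and $\tau_i=\chi_i$ if $\kappa<0$. Our graphs are bipartite, so $y_i(t)=\tau_ix_i(t/s^2)/s$ solves
\begin{equation}\label{eq:y}
\dot y_i=(1+e_i)y_i-y_i^3+\sum_jq_{ij}y_j,\qquad q_{ij}=\frac{|w_{ij}|}{s^2},\quad e_i=\frac{s_i^2}{s^2}-1 .
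\end{equation}
If $x(0)=\xi$, the values $y_i(0)$ are i.i.d.\ with a symmetric law $\mu'$ that has no atom at zero.

Let $0<\eta<1$. We call (\ref{eq:y}) an \emph{$\eta$-cell system} if the nodes are partitioned into cells, and there is a stochastic matrix $P$ on the cells such that
\[
|e_i|+\sum_{c'}\sum_{j\in c'}\Big|q_{ij}-\frac{rP_{cc'}}{|c'|}\Big|\le\eta\qquad\text{for all cells $c$ and all }i\in c .
\]
In this section $b(t)=(4+\frac1{2t})^{1/2}$. By (\ref{eq:damp}), $\|y(t)\|_\infty\le b(t)$. Writing $\bar y_c$ for the average over the cell $c$, we obtain
\begin{equation}\label{eq:forced}
\dot y_i=-f(y_i)+r(P\bar y)_c+\zeta_i(t),\qquad|\zeta_i(t)|\le\eta b(t)\qquad(i\in c).
\end{equation}
We regard $\zeta_i$ as a given forcing term, which makes (\ref{eq:forced}) a cooperative system. For $t\ge1$ we have $|\zeta_i(t)|\le3\eta$.

Let $0<\gamma<\min\{1/30,(2-r)/10\}$. Choose $\theta>0$ with $\mu'([\theta,\infty))\ge(1-\gamma^2)/2$. A node is \emph{high} if $y_i(0)\ge\theta$. Let $\varphi_t$ be the flow of $\dot z=-f(z)$. A cell $c$ is \emph{good} if at least a fraction $\frac12-\gamma^2$ of its nodes are high and
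\[
\frac1{|c|}\sum_{i\in c}\varphi_t(y_i(0))\ge-\eta b(t)\qquad\text{for all }t>0 .
\]
A cell whose nodes are all high is good.

The function $\varphi_t$ is odd and increasing, with total variation at most $2b(t)$. Let $\eta\le\gamma^2$. Integration by parts shows that a cell is good whenever its empirical distribution function is within $\eta/2$ of that of $\mu'$. By the DKW inequality, a cell with random inputs satisfies
\begin{equation}\label{eq:bad}
\mathbb P(c\text{ is not good})\le2e^{-\eta^2|c|/2}.
\end{equation}

For each cell define
\[
m_c=2\gamma+\liminf_{t\to\infty}\bar y_c(t),\qquad H_c=r(Pm)_c-5\gamma .
\]
A cell is \emph{ordered} if all its nodes are high, or if $H_c>h_{\rm c}$.

\begin{lem}\label{lem:cells}
There is $\eta=\eta(\gamma,\theta)\in(0,\gamma^2]$ such that the following holds in every $\eta$-cell system whose cells are all good.
\begin{enumerate}
\item[(i)] Every cell has $m_c\ge0$ and $m_c\ge g(H_c)$. A cell whose nodes are all high has $m_c\ge1$.
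\item[(ii)] An ordered cell has $m_c\ge y_+(H_c)$, and all its nodes are eventually positive.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof.} Let $\underline y_i=1-\gamma$ for high nodes and $\underline y_i=-1-\gamma$ for the others. We first show that $y(t)\ge\underline y$ for all large $t$.

Choose $T\ge1$ with $\varphi_T(\theta)\ge1-\gamma/2$ and $\inf\varphi_T\ge-1-\gamma/2$. Put $z_i(t)=\varphi_t(y_i(0))$ and $\Delta(t)=\max_i\max\{z_i(t)-y_i(t),0\}$. Since the cells are good, $\bar y_c\ge-\eta b-\Delta$ for all $c$. Evaluating (\ref{eq:forced}) at a maximizing index gives $\dot\Delta\le3\Delta+3\eta b$ almost everywhere. Hence
\[
\Delta(T)\le3\eta e^{3T}\int_0^Tb\le\gamma/2
\]
for small $\eta$, and $y(T)\ge\underline y$.

Every cell average of $\underline y$ is at least $-\gamma-2\gamma^2$, and $-f(\underline y_i)\ge2\gamma-3\gamma^2$ for every $i$. For $t\ge T$, the right side of (\ref{eq:forced}) at $\underline y$ is therefore at least
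\[
2\gamma-3\gamma^2-r(\gamma+2\gamma^2)-3\eta\ge(2-r)\gamma-10\gamma^2>0 .
\]
By comparison, $y(t)\ge\underline y$ for all $t\ge T$. This gives $m_c\ge0$ for all cells, and $m_c\ge1$ if all nodes of $c$ are high. It also gives $H_c\ge-5\gamma>-h_{\rm c}$.

For $i\in c$, the lower limit of $r(P\bar y)_c+\zeta_i$ is at least $r(Pm)_c-2r\gamma-3\eta>H_c$. So $\dot y_i\ge H_c-f(y_i)$ for large $t$. Every solution of $\dot z=H_c-f(z)$ converges to a root of $f=H_c$, and it converges to $y_+(H_c)$ if it starts above $1/\sqrt3$. Thus $\liminf y_i\ge y_-(H_c)$ for all $i\in c$, and $\liminf y_i\ge y_+(H_c)$ for high $i\in c$. Averaging over the cell and using $y_+-y_-\le2$, we get
\[
m_c\ge2\gamma+g(H_c)-2\gamma^2\ge g(H_c).
\]
In an ordered cell, every node has $\liminf y_i\ge y_+(H_c)>0$. This proves (ii). \bs

\subsection{The front}

Fix $r'$ with $r_*<r'<\min\{r,1\}$, and put $m_*=\sqrt{1+r'}$. Suppose that the cells include those of a ring of range $L$. Call the ring cell $(k,\nu)$ \emph{plain} if its row of $P$ is uniform on the $2L+1$ cells $(l,-\nu)$ with $|l-k|\le L$.

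\begin{lem}\label{lem:front}
There are $L$ and $\gamma_0>0$, depending only on $r$ and $r'$, such that the following holds for $\gamma\le\gamma_0$ in the setting of Lemma~\ref{lem:cells}. Assume that $m_c\ge m_*$ for every ring cell with $|k|\le L$ and for every ring cell that is not plain. Then every plain cell is ordered.
\end{lem}

\noindent\textbf{Proof.}

(a) (A monotone profile) For $0\le t\le m_*$ let $\psi(t)=g(r't-5\gamma)$. This function is nondecreasing. We have $f(m_*)=r'm_*$ and $m_*>2/\sqrt3$, so $\psi\le g(r'm_*)=m_*$. By (\ref{eq:small}), $\psi\ge-4\gamma$.

For a sequence $u$ on $\mathbb Z$, write $(\mathsf Au)_k=\frac1{2L+1}\sum_{|j|\le L}u_{k+j}$. Define
\[
u^0_k=m_*\quad(k\le0),\qquad u^0_k=\min\{m_*,m_{(k,+)},m_{(k,-)}\}\quad(k\ge1),
\]
where cell indices are read modulo $n$. By assumption, $u^0_l\le m_{(l,\pm)}$ for all $l\ge-L$.

We claim that $u^0_k\ge\psi((\mathsf Au^0)_k)$ for all $k$. This is clear if $u_k^0=m_*$. Otherwise $k\ge1$ and $u_k^0=m_c$ for a plain cell $c=(k,\nu)$. Then $(Pm)_c\ge(\mathsf Au^0)_k\ge0$, and the claim follows from Lemma~\ref{lem:cells}(i) and $r>r'$.

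Let $u_k=\min_{j\le k}u^0_j$ and $v=\mathsf Au$. Both sequences are nonincreasing. They equal $m_*$ far to the left and have a common limit $u_\infty\ge0$ on the right. If $u_k=u_j^0$ with $j\le k$, then
\begin{equation}\label{eq:super}
u_k\ge\psi\big((\mathsf Au^0)_j\big)\ge\psi(v_j)\ge\psi(v_k).
\end{equation}

(b) (An area inequality) The increments $\delta_k=u_k-u_{k+1}$ are nonnegative and summable. We have $v_k-v_{k+1}=(\mathsf A\delta)_k$ and
\[
u_k+u_{k+1}=m_*+u_\infty+\sum_j\sgn(j-k)\,\delta_j .
\]
The sequence $\mathsf A\sgn$ is odd, so
\[
\sum_{j,k}\sgn(j-k)\,\delta_j(\mathsf A\delta)_k=\sum_{j,l}\delta_j\delta_l\,(\mathsf A\sgn)_{j-l}=0 .
\]
It follows that
\begin{equation}\label{eq:identity}
\sum_k\frac{u_k+u_{k+1}}2\,(v_k-v_{k+1})=\frac{m_*^2-u_\infty^2}2 .
\end{equation}
Each step $v_k-v_{k+1}$ is at most $\sqrt2/(2L+1)$, and $\psi(m_*)-\psi(0)\le2$. So the upper and lower Riemann sums of $\psi$ on the partition $(v_k)$ differ by at most $2/L$, and
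\[
\int_{u_\infty}^{m_*}\psi\le\sum_k\psi(v_{k+1})(v_k-v_{k+1})+\frac2L .
\]
By (\ref{eq:super}), $\psi(v_{k+1})\le(u_k+u_{k+1})/2$. With (\ref{eq:identity}) this gives
\begin{equation}\label{eq:area}
\int_{u_\infty}^{m_*}\big(\psi(t)-t\big)\,dt\le\frac2L .
\end{equation}

(c) (The front does not stop) Put $h_0=r'u_\infty-5\gamma$, $h_1=r'm_*$ and $\Gamma(h)=G(h)-h^2/(2r')$. The substitution $h=r't-5\gamma$ gives
\[
r'\int_{u_\infty}^{m_*}\big(\psi(t)-t\big)\,dt=\int_{h_0}^{h_1-5\gamma}\Big(g(h)-\frac{h+5\gamma}{r'}\Big)\,dh\ge\Gamma(h_1)-\Gamma(h_0)-C\gamma,
\]
with an absolute constant $C$. By (\ref{eq:G}) with $q=r'$,
\[
\Gamma(h_1)=\frac{r'^2+2r'}4-\frac38>0 .
\]
This is the inequality (\ref{eq:maxwell}). Choose $L$ and $\gamma_0$ with $2/L+C\gamma_0<\Gamma(h_1)$.

If $h_0\le h_{\rm c}$, then $\Gamma(h_0)\le0$ by (\ref{eq:small}), which contradicts (\ref{eq:area}). Hence $h_0>h_{\rm c}$. All ring cells have $m_c\ge u_\infty$, so every plain cell has $H_c\ge ru_\infty-5\gamma>h_{\rm c}$. \bs

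\begin{lem}\label{lem:positive}
An $\eta$-cell system has an equilibrium $y^*$ with positive entries. Every solution that is positive in all entries at some time converges to $y^*$ exponentially.
\end{lem}

\noindent\textbf{Proof.} The right side of (\ref{eq:y}) is nonnegative at the constant vector $\sqrt{1-\eta}$ and nonpositive at the constant vector $2$. By comparison, the solution that starts at the first vector is nondecreasing and bounded by the second. Its limit $y^*$ is a positive equilibrium. For any solution $y$, the ratios $\rho_i=y_i/y_i^*$ satisfy
\[
\dot\rho_i=(y_i^*)^2\rho_i(1-\rho_i^2)+\sum_jq_{ij}\frac{y_j^*}{y_i^*}(\rho_j-\rho_i).
\]
Once all ratios are positive, $\rho_-=\min\{1,\min_i\rho_i\}$ satisfies $\dot\rho_-\ge(1-\eta)\rho_-(1-\rho_-^2)$ almost everywhere. Likewise $\rho_+=\max\{1,\max_i\rho_i\}$ satisfies $\dot\rho_+\le(1-\eta)\rho_+(1-\rho_+^2)$. Both tend to $1$ exponentially. \bs

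We set $x_i^*=s\tau_iy_i^*$. Lemma~\ref{lem:positive} implies that the positive equilibrium is unique. If $\kappa>0$, then $\mathbf 1$ is a positive equilibrium of (\ref{eq:acmp}), so $x^*=\mathbf 1$. If $\kappa<0$, then $x^*$ has the signs $\chi_i$, and for mean aggregation $x^*=\sqrt{1-2\kappa}\,\chi$.

\subsection{Starting the front}

\noindent\textbf{Proof of Theorem~\ref{thm:lose}.} We first fix the parameters. We have $y_+(0)=1$, and $f(t)<rt$ for $0<t\le m_*$. Hence $y_+(rt)>t$ on $[0,m_*]$. By continuity, we can decrease $\gamma_0$ and find $c_0>0$ such that
\begin{equation}\label{eq:seed}
y_+(rt-5\gamma)\ge t+c_0\qquad(0\le t\le m_*,\ \gamma\le\gamma_0).
\end{equation}
Take $L$ from Lemma~\ref{lem:front}. Fix an admissible $\gamma\le\gamma_0$ with $\gamma^2\le\varepsilon/2$, then $\theta$, and then $\eta$ from Lemma~\ref{lem:cells}. By Lemmas~\ref{lem:cells}(ii) and~\ref{lem:positive}, we have $x(t)\to x^*$ whenever all cells are good and ordered.

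\medskip
(a) (Ring with a hub) Give the ring edges weight $1$ and the hub edges weight $4(2L+1)n/\eta$. Call the cells $(k,-)$ with $|k|\le2L$ \emph{attached}. The hub forms its own cell, whose row of $P$ is uniform on the attached cells. The row of an attached cell is the unit mass at the hub. All other cells are plain.

A node in an attached cell has at most a fraction $\eta/4$ of its degree on ring edges. At all other nodes $P$ describes the coefficients exactly, and $e_i=0$ everywhere. Since $r<2$, this is an $\eta$-cell system.

The hub and the attached cells have total degree $O(n^2)$, while the whole graph has total degree at least $n^3$. Every other node has $\sum_jw_{ij}^2\le\kappa^2/n$. Hence $\omega^2=O(1/n)$.

We have $|y_o(0)|\ge\theta$ with probability at least $1-\gamma^2$. By (\ref{eq:bad}), with probability at least $1-8ne^{-\eta^2n/2}$ all ring cells are good both for $y(0)$ and for $-y(0)$. For large $n$, the two events hold together with probability at least $1-\varepsilon$. The equation is odd, so on this event it suffices to treat the case $y_o(0)\ge\theta$. All cells are then good.

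The hub is high, so it is ordered and $m_o\ge1$. Each attached cell has
\[
H_c\ge r-5\gamma>r_*-\tfrac16>h_{\rm c},
\]
so it is ordered too. Let $t_0$ be the minimum of $m_c$ over the hub and the attached cells. The rows of $P$ at these cells are supported on these same cells. Lemma~\ref{lem:cells}(ii) thus gives $t_0\ge y_+(rt_0-5\gamma)$, and (\ref{eq:seed}) forces $t_0>m_*$.

A cell $(k,+)$ with $|k|\le L$ has only attached neighbors. It therefore has $H_c\ge rm_*-5\gamma>h_{\rm c}$, and $m_c\ge m_*$ by Lemma~\ref{lem:cells}(ii) and (\ref{eq:seed}). Lemma~\ref{lem:front} now shows that all remaining cells are ordered.

\medskip
(b) (Tapered ring) Let all cells be plain. If $i\in(k,\nu)$ and $j\in(l,-\nu)$ are adjacent, then both $\hat d_i$ and $\hat d_j$ equal $(2L+1)n_l\,(1+O(L/n_0))$. Hence
\[
q_{ij}=\frac r{(2L+1)n_l}\big(1+O(L/n_0)\big),\qquad e_i=O(L/n_0),
\]
uniformly in $n$. The row sums of the nonnegative matrix $S^{-1}|W|S^{-1}$ are $r+O(L/n_0)$, and so is its spectral radius.

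Fix $n_0$ so large that this is an $\eta$-cell system, that $|\varrho-r|\le\varepsilon$, and that
\[
8\sum_{j\ge n_0}e^{-\eta^2j/2}\le\varepsilon .
\]
Using $2/(\hat d_i\hat d_j)\le\hat d_i^{-2}+\hat d_j^{-2}$, and $\hat d_i\ge n_k$ for $i\in(k,\nu)$, we find
\[
\omega^2\le\frac{\kappa^2}N\sum_i\frac1{\hat d_i}\le\frac{2n\kappa^2}N=O(1/n).
\]

Let $j_0=\lceil m_*/c_0\rceil$. The \emph{seed} consists of the cells with $|k|\le(j_0+1)L$. For large $n$, its number of nodes $N_0$ does not depend on $n$. There are at most four cells of each size. So by (\ref{eq:bad}), all cells outside the seed are good with probability at least $1-\varepsilon$.

Suppose that this happens and that all seed nodes are high. Then the seed cells are good and ordered. By induction on $j=0,\dots,j_0$, Lemma~\ref{lem:cells} and (\ref{eq:seed}) give
\[
m_{(k,\nu)}\ge\min\{jc_0,m_*\}\qquad\text{for }|k|\le(j_0+1-j)L .
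\]
For $j=j_0$ this is the hypothesis of Lemma~\ref{lem:front}. Hence all cells are ordered.

We can make the seed nodes high by overwriting their inputs with $s\tau_i\theta$, which gives the probability $1-\varepsilon$. With no overwriting, they are all high with probability at least $3^{-N_0}$, independently of the other cells. So we may take $c=(1-\varepsilon)3^{-N_0}$.

\medskip
(c) (Regular ring) With all cells plain, $P$ describes the coefficients exactly, and $\omega^2=\kappa^2/((2L+1)n)$. Overwrite the cells with $|k|\le(j_0+1)L$ as in (b). They contain a fraction $O(1/n)$ of the nodes. All other cells are good with probability at least $1-4ne^{-\eta^2n/2}$, and the argument of (b) applies.

Finally, in all three cases $\sum_j|w_{ij}|\le3s^2$ and $s_i^2\ge s^2/2$. The systems are therefore $\Lambda$-bounded with $\Lambda$ depending only on $\kappa$. \bs

\end{document}
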